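\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\title{A Square-Root Memory Bound for\\ Unbalanced 1D Transportation on Sorted Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
For $N$ sorted points on a line, with the distance as cost, the cost of balanced optimal transport (OT) is found in one pass with a few counters.
Gouvine's algorithm solves the unbalanced problem (UOT) in time $\bigO(N\log N)$, but with linear memory.
We determine how far this memory can be reduced when the input is read in $p$ sequential passes.
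For integer data of $\bigO(\log^2N)$ bits and $2\le p\le N$, finding which demand an optimal solution leaves unused takes memory $\sqrt{N/p}$, up to polylogarithmic factors.
The upper bound is deterministic and takes time $\bigO(N\log N)$ per pass.
Finding only the exact cost requires $\Omega(\sqrt N/p)$ bits, and $\Omega(N)$ bits in one pass, even with unit masses.
The lower bounds are unconditional, and hold for randomized algorithms that make passes in both directions.
\end{abstract}

\section{Introduction}

The transportation problem asks for the cheapest way to send supplies to sinks of limited demand.
We consider it on the real line, with cost $\lvert u-v\rvert$ per unit sent from $u$ to $v$.

In the balanced case, the flow between two neighboring points is the difference between the supply and the demand on their left.
One scan of the sorted points gives the optimal cost.
In the unbalanced case, one must also choose the demand that stays unused.
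Gouvine~\cite{gouvine} does this in time $\bigO(N\log N)$, with a forward sweep that stores a linear number of events and a backward sweep that completes the solution.
As sorting already takes this long, the two problems appear equally easy.

This paper shows that they are far apart in memory.
The linear storage can be reduced to about $\sqrt N$ with two passes and the same running time.
A polylogarithmic number of further passes, in either direction, gains at most a polylogarithmic factor.
For a sorted read-only input made of $b$-bit integers, our bounds for exact algorithms are as follows.

\begin{center}
\begin{tabular}{llll}
Passes & Output & Lower bound (bits) & Upper bound (words)\\ \hline
$1$ & unused demands, or cost & $\Omega(N)$ & $\bigO(N)$\\
$2\le p\le N$ & unused demands & $\Omega(\sqrt{N/p}/\log N)$ & $\bigO(\sqrt{Nb/p}+b)$\\
$2\le p\le N$ & cost & $\Omega(\sqrt N/p)$ & $\bigO(\sqrt{Nb/p}+b)$
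\end{tabular}
\end{center}

The lower bounds use $b=\bigO(\log^2N)$ in the second row and $b=\bigO(\log N)$ in the others.
Those for the unused demands assume that the memory has at least $\log_2N$ bits.

\section{Prior work}

Work on 1D UOT has concentrated on time.
Near-linear algorithms for the distance cost appear in~\cite{aggarwal,gouvine}, and for partial matchings of all sizes in~\cite{chapel,angrick}.
They all use at least linear memory.
Multi-pass minimum cost flow is studied in~\cite{brand} on general graphs, where the aim is memory subquadratic in the number of nodes.
We know of no earlier trade-off between passes and memory for 1D UOT.

The problem is a form of $L_1$ isotonic regression, and we use the standard decomposition of that problem into thresholds~\cite{ahuja,stout}.
It contains median selection, but for selection memory about $N^{1/p}$ is enough~\cite{munro}.

Two earlier square-root bounds are closest to ours.
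Chan and Chen~\cite{chan} compute the convex hull of sorted points with a constant number of passes and memory $N^{1/2+\delta}$, and give a lower bound in a restricted model.
Recognizing well-parenthesized words takes $\Omega(\sqrt N/p)$ bits with $p$ forward passes~\cite{magniez,chakrabarti,jain}.
From these proofs we take the idea of placing many index problems one after another.
That bound does not survive a backward pass, which brings the memory down to $\bigO(\log^2N)$~\cite{magniez}.

To allow both directions, we prove an XOR lemma for two programs that read the input in opposite orders.
A streaming XOR lemma for forward passes is given in~\cite{assadi}, and factorization norms were used for product theorems in~\cite{lee}.
We also use the output-counting method of Borodin and Cook~\cite{borodin}, and the adaptive bisection of Hershberger et al.~\cite{hershberger}.

\section{Algorithm}

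We first state the problem and the model.
We then show that each unit of unused demand can be located on its own, as the minimum of a walk.
Finally, we describe how to follow few of these walks at a time, and prove the resulting complexity.

\subsection{Problem statement}

The input is a list of $N$ sites with positions $0\le z_1<\dots<z_N$, supplies $s_t\ge0$ and demands $d_t\ge0$, where $\sum s_t\le\sum d_t$.
All are integers, and $N$, $z_N$ and $\sum d_t$ are less than $2^b$.
A word has $\bigO(b)$ bits.
The problem is
\begin{align*}
&\text{minimize} && \sum_{i,j}\lvert z_i-z_j\rvert\,x_{ij}\\
&\text{subject to} && \sum_jx_{ij}=s_i,\qquad \sum_ix_{ij}\le d_j,\qquad x_{ij}\ge0 .
\end{align*}
We write $\OPT$ for its value, and $e_j=d_j-\sum_ix_{ij}$ for the \textit{unused demand} of site $j$.
Once $e$ is known the problem is balanced, and is solved by allocating the supplies to the remaining demands in order.

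\begin{definition}
A \textit{$p$-pass algorithm with $S$ bits} reads the sites $p$ times, each time from left to right or from right to left.
Between two reads it is in one of $2^S$ states, where $S\ge1$.
It \textit{finds the cost} if its final state determines $\OPT$.
It \textit{finds a solution} if, for some optimal solution, it writes each pair $(t,e_t)$ with $e_t>0$ once on a write-only tape, in any order.
\end{definition}

In the lower bounds, the transitions may depend arbitrarily on the pass number, the site number and a random string, none of which is charged to the memory.
The direction of a pass may depend on its initial state.
The algorithm must be correct with probability at least $2/3$ on each input.

\subsection{Properties}

Let $y_t=\sum_{k\le t}(d_k-s_k)$, $Y=y_N$ and $w_t=z_{t+1}-z_t$.

\begin{definition}
For a \textit{level} $\lambda$, let $\epsilon_\lambda(t)=1$ if $y_t\ge\lambda$ and $\epsilon_\lambda(t)=-1$ otherwise. Let
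\[
P_\lambda(t)=\sum_{1\le k<t}w_k\,\epsilon_\lambda(k),\qquad 1\le t\le N,
\]
and let $J(\lambda)$ be the first site where $P_\lambda$ is minimal.
Levels are integers except under an integral sign.
\end{definition}

\begin{lemma}\label{lem:levels}
The function $J$ is nondecreasing, and
\begin{equation}\label{eq:opt}
\OPT=\min_{0=q_0\le\dots\le q_N=Y}\ \sum_{t<N}w_t\lvert y_t-q_t\rvert
=\sum_{t<N}w_t\lvert y_t\rvert-\sum_{\lambda=1}^{Y}\bigl(P_\lambda(N)-P_\lambda(J(\lambda))\bigr).
\end{equation}
Some optimal solution has $e_t=\#\{1\le\lambda\le Y:J(\lambda)=t\}$ for all $t$.
If each of $P_1,\dots,P_Y$ has a unique minimizer, then every optimal solution does.
\end{lemma}

\begin{proof}
For $\lambda<\lambda'$, the difference $P_\lambda-P_{\lambda'}$ is nondecreasing in $t$.
If $J(\lambda')<J(\lambda)$, then $P_\lambda$ is strictly smaller at $J(\lambda)$ than at $J(\lambda')$.
The same then holds for $P_{\lambda'}$, a contradiction.

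Given a solution, let $q_t=e_1+\dots+e_t$.
The net flow between sites $t$ and $t+1$ is $q_t-y_t$.
The cost is thus at least $\sum w_t\lvert y_t-q_t\rvert$, with equality for the allocation in order.

For any nondecreasing real sequence $q$ from $0$ to $Y$, let $j(\lambda)=\min\{t:q_t\ge\lambda\}$.
Since $\lvert y_t-q_t\rvert=\lvert y_t\rvert-\int_0^{q_t}\epsilon_\lambda(t)\,d\lambda$, we have
\[
\sum_{t<N}w_t\lvert y_t-q_t\rvert=\sum_{t<N}w_t\lvert y_t\rvert-\int_0^Y\bigl(P_\lambda(N)-P_\lambda(j(\lambda))\bigr)\,d\lambda .
\]
Here $P_\lambda=P_{\lceil\lambda\rceil}$.
This quantity is at least the last expression in~\eqref{eq:opt}, with equality exactly when $j(\lambda)$ minimizes $P_\lambda$ for almost all $\lambda$.
The stated $e$ gives $j(\lambda)=J(\lceil\lambda\rceil)$.
It is feasible because, for $1\le\lambda\le Y$, the equality $J(\lambda)=t$ implies $y_{t-1}<\lambda\le y_t$, so that $e_t\le d_t$.
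\end{proof}

\begin{definition}
The \textit{summary} of level $\lambda$ on $[t_0,t]$ consists of $P_\lambda(t)-P_\lambda(t_0)$, the minimum of $P_\lambda-P_\lambda(t_0)$ on $[t_0,t]$, and the first site attaining this minimum.
\end{definition}

Summaries on $[t_0,t_1]$ and $[t_1,t_2]$ are joined in constant time, and joining is associative.

\subsection{Probe levels for a smaller memory}

The algorithm works in rounds of two forward passes.
A round computes $J$ on an interval of levels $(L,R]$.
The first round has $L=0$, each later round starts where the previous one ended, and the last has $R=Y$.
We read one site ahead, so that $w_t$ is known at site $t$.
Let $\rho=\lfloor p/2\rfloor$, $g=\lceil\sqrt{N/(\rho b)}\rceil$ and $T=gb+b+1$.

The first pass of a round maintains consecutive intervals of levels, called \textit{cells}, each with a counter.
It starts with the single cell $(L,L+2^b]$.
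At site $t<N$, if $y_t$ lies in a cell with at least two levels, the counter of this cell is incremented.
When the counter reaches $g$, the cell is replaced by its two halves, with zero counters.
The last level of the lower half becomes a \textit{probe}, \textit{born} at time $t+1$, and we compute its summary on $[t+1,N]$ during the rest of the pass.
Whenever there are more than $T$ cells, we discard the highest one, with the probe it may contain.

At the end of the pass, $R$ is the smaller of $Y$ and the highest level still in a cell.
Probes above $R$ are discarded.

The second pass is shown in Algorithm~\ref{alg:second}.
It knows the probes in advance, and keeps their summaries on $[1,t]$.
It therefore learns $J(\lambda)$ for each probe at the time of its birth.
The other levels are handled in \textit{groups}, which are intervals of levels stored with one common summary.

\begin{algorithm}
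\caption{Second pass of a round}\label{alg:second}
\begin{algorithmic}[1]
\State $\alpha_0\gets L$, $\beta_0\gets L+1$
\For{$t=1,\dots,N$}
\State Open a group for the levels in $[\beta_{t-1},R]$, if any, with their summary on $[t,t]$\label{line:open}
\State If a probe is born at $t$, find its $J$ by joining its summaries on $[1,t]$ and $[t,N]$
\State $\alpha_t\gets$ the largest probe born by time $t$ with $J\le t$, or $L$ if there is none
\State $\beta_t\gets$ the smallest probe born by time $t$ with $J>t$, or $R+1$ if there is none
\State If $t=N$, set $\alpha_t\gets R$
\State Retire the levels in $(\alpha_{t-1},\alpha_t]$ and drop those in $[\beta_t,R]$, cutting groups as needed\label{line:retire}
\If{$t<N$}
\State If a group contains $y_t$ and $y_t+1$, cut it between them
\State Extend the summaries of all groups and probes to $t+1$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
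The levels of $(L,R]$ are retired once each, in increasing order.
When $\lambda$ is retired at time $t$, the summary of its group gives $J(\lambda)$ and $P_\lambda(t)-P_\lambda(J(\lambda))$.
\end{lemma}

\begin{proof}
The sequence $\alpha_t$ is nondecreasing from $L$ to $R$.
As $J$ is monotonic, $\alpha_t<\beta_t$, the levels of $(L,\alpha_t]$ have $J\le t$, and those of $[\beta_t,R]$ have $J>t$.
After line~\ref{line:open} the groups partition $(\alpha_{t-1},R]$.
The cut at $y_t$ ensures that all levels of a group take the same step.

A level placed in a new group at time $t_0$ is at least $\beta_{t_0-1}$, so it has $J(\lambda)\ge t_0$.
If it is retired at time $t$, its summary covers an interval $[t_0,t]$ that contains $J(\lambda)$.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:upper}
For $2\le p\le N$, a deterministic algorithm finds a solution and the cost with at most $p$ forward passes, $\bigO(\sqrt{Nb/p}+b)$ words of memory, and $\bigO(N\log N)$ word operations per pass.
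\end{theorem}

\begin{proof}
\textit{Output.}
By Lemma~\ref{lem:correct}, the values $J(\lambda)$ are obtained in nondecreasing order.
One counter is then enough to produce the pairs $(t,e_t)$ of Lemma~\ref{lem:levels}.
To evaluate the last sum in~\eqref{eq:opt}, each group retired at time $t$ contributes its size times $P_\lambda(t)-P_\lambda(J(\lambda))$.
Each site $t<N$ also contributes $w_t\sum_{L<\lambda\le\alpha_t}\epsilon_\lambda(t)$, which is computed in constant time.

\textit{Passes.}
A round that is not the last has discarded a cell, and ends with $T$ cells that partition $(L,R]$.
Their $T-1$ inner boundaries come from distinct bisected cells.
At most $b$ of these cells contain both $R$ and $R+1$, and the others are included in $(L,R]$.
Each was bisected after counting $g$ sites, and no site is counted twice in a pass.
So at least $g(T-1-b)=g^2b\ge N/\rho$ sites $t<N$ have $y_t\in(L,R]$.
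The intervals of different rounds are disjoint, so there are at most $\rho-1$ such rounds, and at most $2\rho\le p$ passes.

\textit{Memory.}
There are $\bigO(T)$ cells and probes, and $\bigO(gb)$ groups by Lemma~\ref{lem:groups} below.

\textit{Time.}
Cells, probes and groups are kept in balanced search trees.
Each site creates $\bigO(1)$ of them, and each is deleted at most once.
Extending the summaries joins one fixed summary to those of the levels up to $y_t$, and another to the rest.
As joining is associative, lazy updates do this in time $\bigO(\log N)$.
Finally, $\alpha_t$ and $\beta_t$ are found by binary search among the probes already born.
\end{proof}

\begin{lemma}\label{lem:groups}
After line~\ref{line:retire} there are at most $gb+1$ groups.
\end{lemma}

\begin{proof}
The groups partition the window $(\alpha_t,\beta_t)$, which contains no probe born by time $t$.
As $\beta_{t-1}$ is such a probe, or is $L+1$ or $R+1$, the window is included either in the previous window or in the group just opened.
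By induction, every boundary between two groups comes from a cut at a value $y_k$ with $k<t$ that lies in the window.

No probe of $(L,R]$ was discarded, so the window is included in one of the cells held by the first pass on reaching site $t$.
If this cell has one level, there is nothing to prove.
Otherwise each earlier $y_k$ in it was counted by it or by one of its ancestors.
These are at most $b$ cells, and each counted at most $g$ sites.
\end{proof}

\section{Lower bounds}

A communication argument across a single cut cannot give the bounds we need.
By exchanging summaries, two players find by binary search the levels whose $J$ is left of the cut, and obtain $\OPT$ with $\bigO(b^2)$ bits.
We use instead many independent blocks.
Each block is too large to solve in one visit, and the blocks are too numerous for the algorithm to remember something about each between passes.

\subsection{Hard instances}

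Fix integers $\ell\ge2$ and $r\ge1$.
A block is described by indices $i_1,\dots,i_r\in\{1,\dots,\ell\}$, \textit{left tables} $\xi_1,\dots,\xi_r\in\{0,1\}^\ell$ and \textit{right tables} $\eta_1,\dots,\eta_r\in\{0,1\}^\ell$.
Let
\[
W_a=(2r+2)\,\ell^{\,r-a},\qquad U=W_0+2,\qquad o_0=1,\qquad o_a=o_{a-1}+(i_a-1)W_a .
\]
The intervals $[o_a,o_a+W_a]$ are nested, and the first is $[1,U-1]$.
We use three kinds of \textit{pieces}, each a nondecreasing sequence of integers:
\begin{itemize}
\item $T_a(\xi)$ lists the values $o_{a-1}+(j-\xi(j))W_a$ for $j=1,\dots,\ell$;
\item $Q(i)$ lists $\ell-i$ copies of $1$, then $i-1$ copies of $U-1$;
\item the \textit{core} $C$ lists $2r+1$ values strictly between $o_r$ and $o_r+W_r$, specified later.
\end{itemize}
Note that $T_a$ depends on $i_1,\dots,i_{a-1}$ but not on $i_a$.
The \textit{inner sequence} is
\[
T_1(\xi_1)\,Q(i_1)\cdots T_r(\xi_r)\,Q(i_r)\ \ C\ \ Q(i_r)\,T_r(\eta_r)\cdots Q(i_1)\,T_1(\eta_1),
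\]
with the pair of values $U-1,1$ inserted at the start and after each piece.
Its length is odd, and we let $H$ be this length plus one.
The block consists of $H$ copies of $U-1$, the inner sequence, $H$ copies of $1$, and a \textit{separator} of value $U$.

We concatenate $k$ blocks, adding $(c-1)U$ to the values of block $c$, and call the result $y_1,y_2,\dots$.
With $y_0=0$, the instance is
\[
z_t=t,\qquad d_t=U,\qquad s_t=U+y_{t-1}-y_t>0 .
\]
It has $\bigO(kr\ell)$ sites.
If this is at most $N$, we pad it to $N$ sites with $s_t=d_t=U$, and then $b=\bigO(r\log N)$.
All tables and indices are chosen uniformly and independently.

We count the pair after a piece as part of that piece.
Each piece is preceded by a fixed value, so \textit{its supplies depend on its own values only}.
All other supplies are fixed.
Positions and demands are fixed too, so free access to the sinks would not help an algorithm.

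\begin{lemma}\label{lem:block}
Let $m$ be the median of the inner sequence of a block, before the shift, and let $h=\sum_a(\xi_a(i_a)+\eta_a(i_a))$.
Then $m$ is the $(2r+1-h)$-th smallest value of the core.
In every optimal solution, the first site of the block has unused demand $m$.
The block contributes $H(U-2)+\sum_v\lvert v-m\rvert$ to $\OPT$, where $v$ ranges over the inner sequence.
\end{lemma}

\begin{proof}
Leaving out the pairs, $T_a(\xi)$ and $Q(i_a)$ together have $\ell-1+\xi(i_a)$ values below the core and $\ell-\xi(i_a)$ values above it.
Each pair has one value on each side.
After canceling equal numbers on both sides, $h$ values remain below the core and $2r-h$ above, which gives the first claim.

Consider the level $(c-1)U+\lambda$ with $1\le\lambda\le U$.
Its walk $P$ decreases up to the first site of block $c$, and increases from the separator on.
Between them, it increases if $\lambda=1$ and decreases if $\lambda=U$.
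Otherwise it rises by $H$, makes fewer than $H$ unit steps along the inner sequence, and falls by $H$.
The inner steps have a nonzero sum, which is positive exactly when $\lambda\le m$.
In all cases the minimizer is unique: it is the first site if $\lambda\le m$, and the separator otherwise.
By Lemma~\ref{lem:levels}, $q_t=(c-1)U+m$ on the block, except at the separator where $q_t=y_t$.
\end{proof}

\begin{definition}
Let a table $\xi$ and an index $i$ be uniform and independent, and let $\sigma$ be a function of $\xi$.
The table is \textit{exposed} when $\Pr[\xi(i)=1\mid\sigma,i]\notin[1/4,3/4]$.
\end{definition}

The following is the usual entropy bound for the index problem.

\begin{lemma}\label{lem:exposed}
If $\sigma$ takes at most $2^B$ values, the table is exposed with probability at most $6B/\ell$.
\end{lemma}

\begin{proof}
Let $\varphi$ be this probability, and write $\mathsf H$ for entropy.
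The binary entropy of $1/4$ is less than $5/6$, so
$\ell-B\le\mathsf H(\xi\mid\sigma)\le\sum_j\mathsf H(\xi(j)\mid\sigma)\le\ell(1-\varphi/6)$.
\end{proof}

\subsection{Finding a solution}

An algorithm may store part of each table, and answer only for the blocks where it was lucky.
The $r$ nested tables make such blocks rare.

\begin{theorem}\label{thm:solution}
Let $1\le p,r\le N$ and $S\ge\log_2N$.
If a $p$-pass algorithm with $S$ bits finds a solution on instances with $N$ sites and $b=\bigO(r\log N)$, then
\[
N=\bigO\bigl(r\,p^{1+1/r}S^2\log N\bigr).
\]
In particular, $r=\lceil\log_2N\rceil$ gives $S=\Omega(\sqrt{N/p}/\log N)$.
For $p=r=1$, we have $S=\Omega(N)$.
\end{theorem}

\begin{proof}
Take the core $o_r+1,\dots,o_r+2r+1$.
Given the indices, the residue of $m$ modulo $2r+1$ then determines $h$.
Let $K=12(S+1)$ and $k=pK$.
Let $B=\bigO(S+K\log N)$ be enough bits for a state of the algorithm and a list of up to $K$ block numbers with residues.
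Set $\ell=\lceil6B(8p)^{1/r}\rceil$.
If the instance does not fit in $N$ sites, then $N=\bigO(kr\ell)$ is the claimed bound.
We suppose that it fits and derive a contradiction.

Fix the random string so that the algorithm succeeds with probability at least $2/3$ over the instance.
Call \textit{answer} a pair written for the first site of a block.
A successful run writes $k$ answers, so one of its passes writes at least $K$.

For each pass number and each initial state, consider the one-pass program that runs this pass from this state and remembers its first $K$ answers, as block numbers and residues.
It has at most $2^B$ states.
It \textit{wins} if it ends with correct residues for $K$ distinct blocks.
There are at most $p2^S\le2^{2S}$ such programs, and one of them wins in every successful run.

Fix a program that reads forward.
The backward case is the same with left and right tables exchanged.
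We first reveal all right tables.
Then, block after block and for $a=1,\dots,r$, we reveal the state reached after $T_a(\xi_a)$, and then the index $i_a$.

When $T_a(\xi_a)$ is about to be read, the current state and $o_{a-1}$ are determined by the revealed data, while $\xi_a$ and $i_a$ are still uniform and independent.
By Lemma~\ref{lem:exposed}, the next state exposes $\xi_a$ with conditional probability at most $(8p)^{-1/r}$.
Call a block exposed if all its left tables are.
The probability that at least $K/2$ blocks are exposed is at most
\[
\binom{pK}{K/2}(8p)^{-K/2}\le(e/4)^{K/2}\le(3/4)^{K/2}.
\]

Now condition on all the revealed data.
They determine the final state, and so the remembered answers.
They constrain each left table separately, so these tables remain independent, each uniform among those that lead to its revealed state.
In a block that is not exposed, one of the bits $\xi_a(i_a)$ takes each value with probability at most $3/4$.
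Any given residue for this block is thus correct with probability at most $3/4$, independently of the other blocks.
If fewer than $K/2$ blocks are exposed, the program wins with conditional probability at most $(3/4)^{K/2}$.

Each program therefore wins with probability at most $2(3/4)^{K/2}\le2^{-2S-1}$.
The algorithm succeeds with probability at most $1/2$, a contradiction.

For $p=r=1$, the initial state is known and there is only one program.
Then $K=12$ is enough, and $N=\bigO(B)=\bigO(S)$.
\end{proof}

The same proof applies if the output is the list of nonzero flows of the optimal allocation in order.
Indeed, if $j$ is the first site of a block, this allocation has $x_{j+1,j}=U-1-m>0$.

\subsection{Finding the cost}

An algorithm that only finds the cost need not learn the result of any single block.
Informally, a forward pass can obtain the selected bits of the right tables, and a backward pass those of the left tables.
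We make the cost depend on their products.

\begin{theorem}\label{thm:cost}
If a $p$-pass algorithm with $S$ bits finds the cost, or only its parity, on instances with $N$ sites and $b=\bigO(\log N)$, then
\[
N=\bigO\bigl(pS\,((p-1)S+1)\bigr).
\]
Hence $S=\Omega(\sqrt N/p)$, and $S=\Omega(N)$ if $p=1$.
\end{theorem}

\begin{proof}
Take $r=1$ and the core $o_1+1,\,o_1+2,\,o_1+2$.
A block is described by $X=(\xi,i,\eta)$.
By Lemma~\ref{lem:block}, its median is $o_1+1$ if $\xi(i)=\eta(i)=1$, and $o_1+2$ otherwise.
In the first case, the inner values up to $o_1+1$ outnumber the others by one.
Therefore
\[
\sum_v\lvert v-m\rvert=\sum_v\lvert v-(o_1+2)\rvert-\xi(i)\eta(i).
\]
It follows that $(-1)^{\OPT}=\prod_{c=1}^k\chi(X_c)$, where
\begin{equation}\label{eq:chi}
\chi(X)=\chi'(\xi,i)\,\chi''(\eta,i)\,(-1)^{\xi(i)\eta(i)}
\end{equation}
for some functions $\chi'$ and $\chi''$ with values $\pm1$.

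Set $\ell=60000\,pS$ and $k=14((p-1)S+2)$.
As before, it is enough to derive a contradiction when the instance fits in $N$ sites.
Fix the random string so that the output sign $Z$ satisfies $\E[Z(-1)^{\OPT}]\ge1/3$.

There are $2^{(p-1)S}$ ways to prescribe the states between consecutive passes.
For each, let $F$ be the program that runs all the forward passes in parallel from their prescribed initial states.
It returns $1$ if every prescribed final state is reached, and $0$ otherwise.
Define $G$ in the same way for the backward passes.
The program that contains the last pass also multiplies its result by the output sign of that pass.

Both programs have at most $2^{pS}$ states, and $Z$ is the sum of the products $FG$ over all prescriptions.
By Lemma~\ref{lem:xor} below, and since $0.95^{14}<1/2$, we get
$1/3\le2^{(p-1)S}\,0.95^k\le1/4$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:xor}
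Let $F$ and $G$ be the values, in $[-1,1]$, returned by a forward and a backward deterministic one-pass program on these instances.
If both have at most $2^B$ states and $\ell\ge60000B$, then
\[
\Bigl\lvert\E\Bigl[FG\prod_{c=1}^k\chi(X_c)\Bigr]\Bigr\rvert\le0.95^k .
\]
\end{lemma}

\begin{proof}
We write $\sigma$ for forward states and $\tau$ for backward states.
Let $G_c(\tau)$ be the value returned by the backward program if it enters block $c$ from the right in state $\tau$.
It depends on $X_1,\dots,X_c$.
Define
\[
M_c(\sigma,\tau)=\E\bigl[\chi(X_1)\cdots\chi(X_c)\;\mathbf 1[\text{the forward state after block $c$ is }\sigma]\;G_c(\tau)\bigr].
\]
For $c=0$, we use the initial forward state and the value returned in the final backward state $\tau$.
We measure these matrices by
\[
\lVert M\rVert=\max_\nu\sum_\sigma\Bigl(\sum_\tau\nu(\tau)M(\sigma,\tau)^2\Bigr)^{1/2},
\]
where $\nu$ ranges over probability vectors.
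The matrix $M_0$ has at most one nonzero row, so $\lVert M_0\rVert\le1$.
The expectation to be bounded is $\sum_\sigma f(\sigma)M_k(\sigma,\tau_0)$ for a fixed state $\tau_0$ and a function $f$ with $\lvert f\rvert\le1$.
Its absolute value is at most $\lVert M_k\rVert$.
It remains to prove that $\lVert M_c\rVert\le0.95\,\lVert M_{c-1}\rVert$.

\textit{Factorization.}
Every nonzero matrix $M$ can be written as
\begin{equation}\label{eq:factor}
M(\sigma,\tau)=\lVert M\rVert\sqrt{\mu(\sigma)}\,u(\sigma,\tau),\qquad\text{with }\sum_\sigma u(\sigma,\tau)^2\le1\text{ for all }\tau,
\end{equation}
where $\mu$ is a probability vector.
This is a finite form of Pietsch's factorization, and has a short proof.
Let $\nu$ attain the maximum, and let $n_\sigma$ be the term of row $\sigma$, so that $\sum n_\sigma=\lVert M\rVert$.
Moving a fraction $\theta$ of $\nu$ to a state $\tau$ changes $n_\sigma^2$ to $(1-\theta)n_\sigma^2+\theta M(\sigma,\tau)^2$.
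The derivative of the sum at $\theta=0$ cannot be positive.
Hence the rows with $n_\sigma=0$ vanish, and the others satisfy $\sum_\sigma M(\sigma,\tau)^2/n_\sigma\le\lVert M\rVert$.
Take $\mu(\sigma)=n_\sigma/\lVert M\rVert$ and $u(\sigma,\tau)=M(\sigma,\tau)/\sqrt{n_\sigma\lVert M\rVert}$, with $u=0$ on the zero rows.

\textit{One block.}
Let $\overrightarrow{X}\sigma$ and $\overleftarrow{X}\tau$ be the states that the two programs reach from $\sigma$ and $\tau$ by reading block $c$ with content $X$.
As the blocks are independent,
\[
M_c(\sigma',\tau)=\E_X\Bigl[\chi(X)\sum_{\sigma:\,\overrightarrow{X}\sigma=\sigma'}M_{c-1}(\sigma,\overleftarrow{X}\tau)\Bigr].
\]
We may assume $M_{c-1}\ne0$, and factor it as in~\eqref{eq:factor}.
By the definition of the norm, $\lVert M_c\rVert=\sum_{\sigma',\tau}\sqrt{\nu(\tau)}\,v(\sigma',\tau)M_c(\sigma',\tau)$ for a probability vector $\nu$ and a matrix $v$ with $\sum_\tau v(\sigma',\tau)^2\le1$ for all $\sigma'$.
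Substituting gives
\begin{equation}\label{eq:ratio}
\frac{\lVert M_c\rVert}{\lVert M_{c-1}\rVert}=\sum_{\sigma,\tau}\E_X\bigl[\chi\,\Phi_{\sigma\tau}\Psi_{\sigma\tau}\bigr],
\end{equation}
where $\Phi_{\sigma\tau}=\sqrt{\nu(\tau)}\,u(\sigma,\overleftarrow{X}\tau)$ and $\Psi_{\sigma\tau}=\sqrt{\mu(\sigma)}\,v(\overrightarrow{X}\sigma,\tau)$.
For every $X$,
\begin{equation}\label{eq:mass}
\sum_\sigma\Phi_{\sigma\tau}^2\le\nu(\tau)\qquad\text{and}\qquad\sum_\tau\Psi_{\sigma\tau}^2\le\mu(\sigma).
\end{equation}

Fix $\sigma$ and $\tau$.
Let $\hat\sigma$ be the forward state just after $T_1(\xi)$ is read, and $\hat\tau$ the backward state just after $T_1(\eta)$ is read.
They are functions of $\xi$ alone and of $\eta$ alone.
Conditioned on $(\hat\sigma,i,\hat\tau)$, the two tables are independent, $\Phi_{\sigma\tau}$ depends only on $\xi$, and $\Psi_{\sigma\tau}$ depends only on $\eta$.
This triple also determines whether $\xi$ is exposed by $\hat\sigma$, and whether $\eta$ is exposed by $\hat\tau$.

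\textit{An exposed table.}
The event that $\xi$ is exposed depends on $\sigma$ but not on $\tau$.
Its probability is at most $10^{-4}$ by Lemma~\ref{lem:exposed}.
By the Cauchy--Schwarz inequality and~\eqref{eq:mass},
\[
\sum_{\sigma,\tau}\E\bigl[\mathbf 1[\xi\text{ exposed}]\,\lvert\Phi_{\sigma\tau}\Psi_{\sigma\tau}\rvert\bigr]
\le\Bigl(\sum_\tau\nu(\tau)\Bigr)^{1/2}\Bigl(10^{-4}\sum_\sigma\mu(\sigma)\Bigr)^{1/2}=0.01 .
\]
The event that $\eta$ is exposed depends on $\tau$ but not on $\sigma$, and contributes at most $0.01$ in the same way.

\textit{No exposed table.}
Condition on a triple that exposes neither table.
Let $\pi$ and $\pi'$ be the conditional laws of $\xi(i)$ and $\eta(i)$.
The $2\times2$ matrix with entries $(-1)^{aa'}\sqrt{\pi_a\pi'_{a'}}$ has Frobenius norm $1$.
Its determinant has absolute value $2\sqrt{\pi_0\pi_1\pi'_0\pi'_1}\ge3/8$.
Its smaller singular value is thus at least $3/8$, and the larger is at most $\sqrt{55}/8<0.93$.

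Apply this bound to the averages of $\chi'\Phi_{\sigma\tau}$ given $\xi(i)$ and of $\chi''\Psi_{\sigma\tau}$ given $\eta(i)$.
By~\eqref{eq:chi} and Jensen's inequality,
\[
\E[\chi\,\Phi_{\sigma\tau}\Psi_{\sigma\tau}\mid\hat\sigma,i,\hat\tau]\le0.93\;\E\Bigl[\frac{\Phi_{\sigma\tau}^2+\Psi_{\sigma\tau}^2}{2}\Bigm|\hat\sigma,i,\hat\tau\Bigr].
\]
By~\eqref{eq:mass}, these triples contribute at most $0.93$ to~\eqref{eq:ratio}, and the total is at most $0.95$.
\end{proof}

The information can be carried by the positions instead of the masses, so the bound also covers partial matchings.

\begin{theorem}\label{thm:unit}
The bounds of Theorem~\ref{thm:cost} hold for finding the exact cost when every site is either a unit source or a unit sink, and $b=\bigO(\log N)$.
\end{theorem}

\begin{proof}
Take the sequence $y$ of Theorem~\ref{thm:cost}, without padding.
Merge its equal consecutive values, and interpolate it by a walk of $N'$ steps $\pm1$.
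Each step is a site: a unit sink for $+1$ and a unit source for $-1$.
After a site that stands for $n\ge0$ terms of $y$, leave a gap of $1+\Lambda n$, where $\Lambda=N'Y+1$.

Compare the two minima in~\eqref{eq:opt}.
A nondecreasing sequence $q$ for the walk gives one for $y$.
Conversely, the optimal $q$ for $y$ is constant on merged values, and extends to the walk.
The new optimal cost thus lies between $\Lambda\OPT$ and $\Lambda\OPT+N'Y$, and determines $\OPT$.
Padding with unit sinks on the right does not change it.

Each piece, with its pair, becomes the same excursion from $1$ up to $U-1$ and back to $1$.
The total of its gaps is fixed, since its number of terms is fixed.
A block therefore has $\bigO(\ell)$ sites, the positions within a piece depend on that piece only, and all other positions are fixed.
The proofs of Theorem~\ref{thm:cost} and Lemma~\ref{lem:xor} apply unchanged.
\end{proof}

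\section{Conclusion}

We showed that, on sorted streams with the distance cost, unbalanced 1D transportation needs polynomially more memory than the balanced problem.
Two passes reduce the linear memory of the known algorithms to about $\sqrt N$, in time $\bigO(N\log N)$.
For finding the unused demands with $\bigO(\log^2N)$-bit data, the trade-off $pS^2\approx N$ is tight up to polylogarithmic factors for all $2\le p\le N$.

For the cost alone, our bounds match up to polylogarithmic factors when $p$ and $b$ are polylogarithmic.
For larger $p$ they differ by about $\sqrt p$, and we leave this gap open.
Other convex costs, and algorithms that read the input with several heads, remain to be studied.

\end{document}
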